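\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\mim}{\rightsquigarrow}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\tuple}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

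\title{Can Belief Revision Find the Expert?\\ On Learning from Many Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sources of unknown expertise report on a long run of independent, identically distributed cases. Can an agent who conditions a plausibility order, as in AGM revision, work out who is an expert on what? We study this in the framework of Singleton and Booth, for arbitrary closed families of report distributions. Conditioning with subexponentially many plausibility levels achieves exponentially small error if and only if a domination relation between Dempster--Shafer plausibility functions has no infinite path. Consequently it solves every identifiable problem whose evidence is one true formula per case, or whose sources choose among sound reports by fixed known weights. But for two specialists who mostly keep to their own subjects, the error of \emph{every} plausibility order is bounded away from zero. Even on true evidence the order must discriminate between cases: with $N$ valuations, $\binom{N}{N/2}$ kinds of case are necessary and sufficient to solve all identifiable problems. Finally, score-based operators solve every identifiable problem in which the reports sometimes leave a case undecided, while those that are elementary and selective can fail to recognise two experts who always agree.
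\end{abstract}

\section{Introduction}

Suppose a hospital employs two doctors. One can diagnose condition P and the other condition Q, and we have not been told which is which. We read their notes on a thousand patients. Dr.\ A nearly always writes about P alone, and Dr.\ B nearly always writes about Q alone. If doctors tend to keep to their own subjects, the notes leave no real doubt about who the expert on P is.

Can a theory of rational belief change reach this conclusion? Singleton and Booth~\cite{sb22} introduced a framework for situations of this type. Several sources report on several \emph{cases}, and the agent forms beliefs about the cases and about the sources. They proposed two classes of operators. A \emph{conditioning} operator follows the AGM recipe~\cite{agm}: it fixes a plausibility order and believes what holds in the most plausible worlds compatible with the reports. A \emph{score-based} operator adds up a penalty for each report. They showed that conditioning conflicts with a combination of attractive postulates, and suggested that a fixed order might be too restrictive.

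A conflict between postulates does not show that an agent will miss the truth, and there is good reason to hope that it will not. Baltag, Gierasimczuk and Smets~\cite{bgs} proved that conditioning is \emph{universal}: it solves every inductive problem that any method solves. Their theorem assumes that every observable truth is eventually observed. Singleton and Booth's own study of truth-tracking~\cite{sb24} likewise assumes that sources eventually report everything they consider possible. Hospital records are different. We never learn much about any one patient, and what grows is the number of patients. We ask what belief change operators can learn in this regime.

\paragraph{Contribution.}
We take the cases to be independent draws from an unknown member of a closed family of distributions, and ask for the sources' expertise to be identified with exponentially small error. We prove three things.

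First, we characterise the problems solved by conditioning with subexponentially many plausibility levels (Theorem~\ref{thm:main}). For generic finite problems the restriction on levels is unnecessary. Conditioning is universal for true evidence, and for sources whose preferences between reports are known and do not depend on their expertise. It is not universal in general: no plausibility order at all solves the hospital problem.

Second, universality for true evidence has an exact price (Theorem~\ref{thm:kinds}). Although the cases are identically distributed, the order must divide them into at least $\binom{N}{N/2}$ kinds that it treats differently, where $N$ is the number of valuations. For one, two, three and four propositional variables this is $2$, $6$, $70$ and $12870$.

Third, score-based operators are universal whenever the reports sometimes leave a case undecided (Theorem~\ref{thm:score}). Among elementary operators, this power is lost if beliefs about a case must follow from what was reported about it (Theorem~\ref{thm:selective}).

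\paragraph{Paper outline.}
Section~\ref{sec:framework} recalls the framework and Section~\ref{sec:problem} defines the learning problem. Sections~\ref{sec:cond}--\ref{sec:selective} treat conditioning, score-based and selective operators in turn. Related work is discussed in Section~\ref{sec:related}, before the conclusion in Section~\ref{sec:conclusion}. Proofs are in the appendix.

\section{The Framework}
\label{sec:framework}

We use the semantics of~\cite{sb22}, without prior knowledge, and identify equivalent formulas.

\paragraph{Worlds.}
Let $\Ps$ be a finite nonempty set of variables, $\V$ its set of valuations, and $N=|\V|$. There are finitely many sources, including a completely reliable source $\ast$ and at least one other. A \emph{profile} $h$ gives each source $i$ a partition $\Pi^h_i$ of $\V$, where $\Pi^h_\ast$ consists of singletons. The source cannot distinguish valuations in the same cell. Write $\Pi^h_i[\phi]$ for the union of the cells containing a model of $\phi$. Source $i$ is an \emph{expert} on $\phi$ if this union contains only models of $\phi$. Let $\Hs$ be the set of profiles. When the cases are $1,\dots,m$, a \emph{world} is a pair $(h,v)\in\W=\Hs\times\V^m$, where $v_c$ is the state of case $c$.

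\paragraph{Reports.}
A \emph{report} $\tuple{i,c,\phi}$ records that $i$ asserts the satisfiable formula $\phi$ about case $c$. It is \emph{sound} at $(h,v)$ if $v_c\in\Pi^h_i[\phi]$. Sources only make sound reports, so false reports arise only from lack of expertise.

A \emph{dossier} is a set $x$ of pairs $(i,\phi)$, and $\Ds$ is the finite set of dossiers. Under profile $h$, the valuations that $x$ leaves open are
\[
 M_h(x)=\bigcap_{(i,\phi)\in x}\Pi^h_i[\phi],
\]
with $M_h(\emptyset)=\V$. A sequence of reports $\sigma$ gives a dossier $x_c$ for each case. Its \emph{sound worlds} are
\[
 \X_\sigma=\{(h,v)\mid v_c\in M_h(x_c)\text{ for all }c\}.
\]

\paragraph{Operators.}
An \emph{operator} selects a set $\Y_\sigma\subseteq\X_\sigma$ for each $\sigma$. The agent knows what holds throughout $\X_\sigma$ and believes what holds throughout $\Y_\sigma$. The operator is
\begin{itemize}
\item a \emph{conditioning} operator if $\Y_\sigma=\min_\le\X_\sigma$ for a fixed total preorder $\le$ on $\W$, whose equivalence classes we call \emph{levels};
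\item \emph{score-based} if $\Y_\sigma$ consists of the $W\in\X_\sigma$ minimising
\[
 r_\sigma(W)=r_0(W)+\sum_{\tuple{i,c,\phi}\in\sigma}d(W,\tuple{i,c,\phi}),
\]
for fixed functions $r_0,d$ with values in $\mathbb N$;\footnote{In~\cite{sb22} the restriction to $\X_\sigma$ is imposed by giving unsound reports infinite score.}
\item \emph{elementary} if $\{v\mid(h,v)\in\Y_\sigma\}$ is always a product of subsets of $\V$;
\item \emph{selective} if, whenever $\X_\sigma\neq\emptyset$, each valuation satisfying all formulas reported about a case $c$ occurs as $v_c$ in some world of $\Y_\sigma$.
\end{itemize}
The last two conditions are the semantic forms given by Proposition~2 and Theorem~3 of~\cite{sb22}. By Theorem~2 there, an operator satisfying the basic postulates is an elementary conditioning operator exactly when it satisfies \emph{Duplicate-removal}, \emph{Conditional-consistency}, \emph{Inclusion-vacuity} and \emph{Acyc}. Our positive results use elementary operators, so our results on conditioning also measure what these postulates cost a learner.

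\section{The Problem}
\label{sec:problem}

\begin{definition}
A \emph{scenario} $\theta$ consists of a profile $h_\theta$ and a probability distribution $P_\theta$ on $\Ds$ such that $M_{h_\theta}(x)\ne\emptyset$ whenever $P_\theta(x)>0$. A \emph{problem} is a nonempty set $\Theta$ of scenarios that is closed in $\Hs\times\mathbb R^{\Ds}$. It is \emph{identifiable} if scenarios with different profiles have different distributions.
\end{definition}

The condition on $P_\theta$ says that the reports on a case are sound for some state of that case. Sources may be correlated in any way, and $\ast$ may speak or stay silent. The set $\Theta$ expresses whatever is assumed about base rates and reporting habits. Every finite nonempty set of scenarios is a problem.

In scenario $\theta$ the dossiers $x_1,\dots,x_m$ are drawn independently from $P_\theta$, and $\sigma$ lists their reports. An operator \emph{identifies} $h$ on $\sigma$ if $\Y_\sigma$ is nonempty and all its worlds have profile $h$. Its \emph{error} is
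\[
 \err=\sup_{\theta\in\Theta}\ \Pr\nolimits_\theta[\text{the operator does not identify }h_\theta].
\]
An agent who identifies the true profile also believes everything about the cases that could be deduced by someone who was told that profile.

\begin{definition}
A \emph{method} consists of one operator for each number of cases $m$. It \emph{solves} $\Theta$ if its error is at most $Ce^{-\alpha m}$ for some constants $C,\alpha>0$.
\end{definition}

The method may be tailored to $\Theta$. Without restrictions on operators, identifiability is all that matters.

\begin{proposition}
\label{prop:solvable}
A problem is solved by some method if and only if it is identifiable. In that case the operators can be taken to be elementary and selective.
\end{proposition}

\begin{example}
\label{ex:hospital}
Let $\Ps=\{p,q\}$. In profile $h$, source $a$ distinguishes valuations by $p$ only and source $b$ by $q$ only. In profile $h'$ the roles are exchanged. States are uniformly distributed, $\ast$ is silent, and $a$ and $b$ make one report each per case. With probability at least $0.95$, a source reports the true literal of its own variable. Otherwise it reports some other sound formula. Fix any two such scenarios $\theta$ and $\theta'$, with profiles $h$ and $h'$. The problem $\{\theta,\theta'\}$ is identifiable: count how often $a$ reports $p$ or $\neg p$.
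\end{example}

Ordinary statistical inference from true evidence is also included. Call a problem \emph{reliable} if only $\ast$ speaks, and it makes exactly one report per case. A dossier is then just a nonempty set $M\subseteq\V$ containing the true state. No report constrains the partitions of the silent sources, so profiles serve as free labels for hypotheses about the distribution of $M$. With enough silent sources, any finite list of hypotheses can be represented.

\section{Conditioning Operators}
\label{sec:cond}

\subsection{A Characterisation}

For a scenario $\theta$, any profile $h$ and $U\subseteq\V$, put
\[
 \Pl^h_\theta(U)=P_\theta\{x\mid M_h(x)\cap U\neq\emptyset\}.
\]
This is the chance that the reports on a case, read according to $h$, fail to exclude $U$. It is the plausibility function of the random set $M_h(x)$ in the sense of Dempster--Shafer theory~\cite{dempster}, left unnormalised if that set can be empty.

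\begin{definition}
Scenario $\theta'$ \emph{mimics} $\theta$, written $\theta\mim\theta'$, if $h_\theta\ne h_{\theta'}$ and
\[
 \Pl^{h_\theta}_\theta(U)\le\Pl^{h_\theta}_{\theta'}(U)\qquad\text{for all }U\subseteq\V.
\]
The step is \emph{strict} if equality occurs only at the values $0$ and $1$. A \emph{path} is a sequence $\theta_0\mim\theta_1\mim\cdots$ in $\Theta$, with repetitions allowed.
\end{definition}

When $\theta'$ mimics $\theta$, the profile $h_\theta$ is false in $\theta'$, yet the data there exclude its possibilities no more often than when it is true. To succeed in both scenarios, the agent must prefer the explanation belonging to $\theta'$. The theorem below shows that these forced preferences are the obstacle to learning.

Say that a conditioning operator \emph{uses $k$ kinds} if the cases can be divided into at most $k$ classes so that permuting the entries of $v$ within classes never changes the level of $(h,v)$. Put
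\[
 k_N=\binom{N}{N/2}.
\]

\begin{theorem}
\label{thm:main}
Let $\Theta$ be a problem.
\begin{enumerate}
\item If there is no infinite path, then $\Theta$ is solved by elementary conditioning operators with $O(m)$ levels that use $k_N$ kinds.
\item If there is an infinite path, then every conditioning operator with $L$ levels has error at least $1/L$.
\item If there is a cycle containing a strict step, then there is $\varepsilon>0$ such that every conditioning operator, on any number of cases, has error at least $\varepsilon$.
\end{enumerate}
In particular, conditioning with $e^{o(m)}$ levels solves $\Theta$ if and only if there is no infinite path.
\end{theorem}

The bound on levels holds for every method using a bounded number of kinds, and so for both concrete conditioning operators of~\cite{sb22}. Often it can be dropped. Call a finite problem \emph{generic} if, for scenarios with different profiles, the values $\Pl^{h_\theta}_\theta(U)$ and $\Pl^{h_\theta}_{\theta'}(U)$ never coincide strictly between $0$ and $1$. Every step is then strict, and parts (1) and (3) give the following.

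\begin{corollary}
For a generic finite problem the following are equivalent: $\mim$ is acyclic; some conditioning method solves the problem; some conditioning method has error tending to zero.
\end{corollary}

\begin{example}
\label{ex:fail}
Return to Example~\ref{ex:hospital}. With probability at least $0.9$ both doctors report their own literals. In $\theta$ this makes $M_h(x)$ the singleton of the true state. In $\theta'$ it makes $M_h(x)=\V$, since according to $h$ each doctor has spoken only outside their expertise. Thus for $\emptyset\ne U\ne\V$,
\[
 \Pl^h_\theta(U)\le 0.75+0.1<0.9\le\Pl^h_{\theta'}(U).
\]
Both sides equal $1$ at $U=\V$, because every cell of $a$ meets every cell of $b$. Hence $\theta\mim\theta'$ strictly, and by symmetry $\theta'\mim\theta$. So \emph{no conditioning method has vanishing error on the hospital problem}.
\end{example}

Giving worlds extra coordinates that describe the doctors' habits would not help. As long as soundness does not constrain those coordinates, we can replace the level of $(h,v)$ by the least level of its extensions, and the theorem applies as before.

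\subsection{When Conditioning Is Enough}

Our doctors defeat conditioning because they prefer to speak about what they know. Suppose instead that each source $i$ independently picks one sound formula, with probability proportional to a known weight $w_i(\phi)>0$ that does not depend on its expertise. If states have distribution $\mu$, and $Z_i(u)$ is the total weight of the formulas sound for $i$ at $u$, then a dossier $x$ with one report per source has probability
\[
 \prod_{(i,\phi)\in x}w_i(\phi)\sum_{u\in M_h(x)}\frac{\mu(u)}{\prod_iZ_i(u)}.
\]
More generally, call a problem \emph{oblivious} if there are a single function $\kappa:\Ds\to[0,\infty)$ and finite measures $\nu_\theta$ on $\V$ with
\[
 P_\theta(x)=\kappa(x)\,\nu_\theta(M_{h_\theta}(x))\qquad\text{for all }\theta\in\Theta,\ x\in\Ds.
\]
This is a form of the \emph{coarsening at random} condition from statistics~\cite{hr}.

\begin{proposition}
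\label{prop:universal}
An identifiable problem that is reliable or oblivious has no infinite path. It is therefore solved by elementary conditioning operators using $k_N$ kinds.
\end{proposition}

For reliable problems, nothing is assumed about how $\ast$ chooses which truth to report.

\subsection{Symmetry Between Cases}

Since the cases are identically distributed, one might expect a single kind to suffice. The method of Proposition~\ref{prop:solvable} indeed chooses its profile by counting dossiers. Conditioning, however, needs all $k_N$ kinds.

\begin{theorem}
\label{thm:kinds}
There are a finite, identifiable, reliable problem and an $\varepsilon>0$ such that every conditioning operator using fewer than $k_N$ kinds, on any number of cases, has error at least $\varepsilon$. Thus $k_N$ is the least number of kinds with which conditioning solves all identifiable reliable problems.
\end{theorem}

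The problem in the proof is a familiar one. It asks whether an $N$-sided die is fair, given true descriptions of its throws that have been coarsened at random. A most plausible world resolves the vagueness in the descriptions in its own favour. Within one kind, it can exhaust the available freedom for at most one set containing half of the faces. If some such set is exhausted in no kind, the die can be biased without dislodging the agent's belief that it is fair.

\section{Score-based Operators}
\label{sec:score}

A score-based operator easily solves the hospital problem. Give a large prior score to profiles other than $h$ and $h'$, and charge one point for each report on which its author is not an expert. This operator is elementary and selective, since its scores depend only on the profile.

In general, expertise may show itself only in how the reports of different sources are correlated, while a score treats each report separately. Nevertheless a mild condition is enough. Say that $\Theta$ has \emph{residual uncertainty} if in every scenario $|M_{h_\theta}(x)|\ge2$ with positive probability.

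\begin{theorem}
\label{thm:score}
Every identifiable problem with residual uncertainty is solved by elementary score-based operators. The assumption of residual uncertainty cannot be dropped.
\end{theorem}

The construction uses undecided cases as memory. The valuations that a world assigns to them encode a guess at some of the dossiers. The disagreement score checks the guess one report at a time, and the prior score checks that the world's profile is the one the guess supports.

\section{Selective Change}
\label{sec:selective}

The operators constructed for Theorems~\ref{thm:main} and~\ref{thm:score} hold beliefs about individual cases that no source has suggested. Selectivity forbids this. For elementary score-based operators, such beliefs turn out to be necessary.

\begin{example}
\label{ex:agree}
Let $\Ps=\{p\}$, with $p$ true in each case with probability $1/2$. There are three doctors, and $\ast$ is silent. In scenario $\theta_j$, for $j\in\{1,2,3\}$, doctor $j$ has the one-cell partition and tosses an independent fair coin to decide whether to report $p$ or stay silent. The other two are experts on $p$. They report $p$ when it is true and otherwise stay silent. Thus two doctors always agree, and we must find the odd one out.

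The problem is identifiable and has residual uncertainty. Conditioning solves it as well: if $U$ consists of the valuation falsifying $p$, then $\Pl^{h_{\theta_j}}_{\theta_k}(U)$ is $1/2$ for $k=j$ and $1/4$ otherwise, so no scenario mimics another.
\end{example}

\begin{theorem}
\label{thm:selective}
On the problem of Example~\ref{ex:agree}, every elementary selective score-based operator has error at least $1/4$, whatever the number of cases.
\end{theorem}

So consider three demands on a method with elementary operators: that it be score-based, that it be selective, and that it solve a given identifiable problem with residual uncertainty. Any two can always be met, but in general not all three.\footnote{Singleton and Booth also ask whether their three main operators are \emph{case-independent}-selective, meaning that beliefs arise by weakening each pair $(i,\phi)$ in the same way in every case. They are not. With one variable and two ordinary sources, let $a$ report $p$ in cases $1,2,4$, and let $b$ report $\neg p$ in case $1$ and $p$ in cases $3,4$. All three operators select the sound worlds in which exactly one of $a,b$ is an expert. The only propositional beliefs in cases $2$ and $3$ are tautologies, so both $(a,p)$ and $(b,p)$ would have to be weakened to $\top$. Yet $p$ is believed in case $4$.}

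\section{Related Work}
\label{sec:related}

\paragraph{Learning by belief revision.}
The closest results are the universality theorem of~\cite{bgs} and the analysis of truth-tracking in~\cite{sb24}. Both concern complete streams of evidence, so Example~\ref{ex:fail} contradicts neither. Our path condition plays a role similar to that of linear separation in~\cite{bgs}, and resembles the postulate \emph{Acyc}.

Baltag, Rafiee Rad and Smets~\cite{brs} learn a distribution from samples by reweighting plausibilities. They observe that leaving AGM is essential in their setting, since a sample refutes no distribution. In the multi-case framework a world also specifies the outcomes, so samples do refute worlds. Proposition~\ref{prop:universal} shows that conditioning can then carry out statistical inference, and Theorem~\ref{thm:kinds} gives the cost. Lin and Kelly~\cite{lk} show that AGM revision cannot track Bayesian conditioning through a sensible acceptance rule. Our negative results assume no acceptance rule and concern only long-run correctness. Additive rankings for unreliable observations appear in~\cite{bfh}.

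\paragraph{Coarse data.}
Gr\"unwald and Halpern~\cite{gh} show that coarsening at random governs when probabilistic conditioning in a space that omits the reporting protocol gives correct posteriors. Our oblivious problems follow that idea. Theorem~\ref{thm:main} asks a different question, because the order may be chosen to compensate for the protocol. For identifiable reliable problems it always can be, and with unknown expertise it sometimes cannot. Estimating the quality of sources from many cases goes back at least to Dawid and Skene~\cite{ds}.

\paragraph{Techniques.}
The first assertion of Lemma~\ref{lem:compare} is a form of Kuulasmaa's comparison theorem in percolation~\cite{kuulasmaa}. Its strict version combines a Russo-type derivative formula with the Efron--Stein inequality~\cite{steele}. The encoding in Theorem~\ref{thm:score} is the method of Kuznetsov and Tsybakov for writing to a memory with stuck cells~\cite{kt}. The final step of Theorem~\ref{thm:selective} is the usual summability argument from threshold logic.

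\section{Conclusion}
\label{sec:conclusion}

\paragraph{Summary.}
When evidence accumulates across cases, the postulates behind conditioning restrict what can be learned. Mimicry describes the restriction. It imposes no loss for true evidence or oblivious sources, but it rules out learning from specialists who keep to their subjects. Score-based operators overcome it under residual uncertainty, although elementary ones must sometimes give up selectivity.

\paragraph{Future work.}
One case of the characterisation is not settled here. If a problem has an infinite path but no cycle with a strict step, we have not excluded that orders with exponentially many levels solve it, or that other orders attain a slowly vanishing error. It also remains to characterise the problems solved by selective score-based operators, and by score-based operators that treat all cases alike. Finally, we have made no attempt to optimise error exponents or computational cost.

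\appendix
\section{Proofs}

Every problem is compact. If it is identifiable, there is therefore $\zeta>0$ with
\begin{equation}
\label{eq:gap}
 \|P_\theta-P_{\theta'}\|_\infty\ge\zeta\qquad\text{whenever }h_\theta\ne h_{\theta'}.
\end{equation}
When constructing a method we may assume that $m$ is large, taking $\Y_\sigma=\X_\sigma$ for the finitely many other values.

\subsection{Proof of Proposition~\ref{prop:solvable}}

If two scenarios have the same distribution and different profiles, their error probabilities sum to at least $1$.

Conversely, assume~\eqref{eq:gap}. Given dossiers $x_1,\dots,x_\ell$, let $\hat h(x_1,\dots,x_\ell)$ be the profile of a scenario nearest to their empirical distribution in the maximum norm, with ties broken by a fixed order on profiles. By Hoeffding's inequality,
\begin{equation}
\label{eq:est}
 \Pr\nolimits_\theta[\hat h(x_1,\dots,x_\ell)\ne h_\theta]\le2|\Ds|e^{-\ell\zeta^2/2}.
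\end{equation}
Let $\Y_\sigma$ consist of the sound worlds with profile $\hat h(x_1,\dots,x_m)$, or of all sound worlds if there are none with that profile. For each profile $h$ occurring in $\Y_\sigma$, the whole product $\prod_cM_h(x_c)$ is selected. The operator is thus elementary. It is selective because $M_h(x_c)$ contains every valuation satisfying all the reports on $c$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bounds rest on a comparison of random products.

\begin{lemma}
\label{lem:compare}
Let $Q_0,Q_1$ be distributions on subsets of $\V$, put $g_s(U)=Q_s\{M\mid M\cap U\ne\emptyset\}$, and suppose $g_0\le g_1$. For $A\subseteq\V^m$, let $a(s)$ be the probability that $M_1\times\dots\times M_m$ meets $A$ when the $M_c$ are drawn independently from $Q_s$. Then $a(0)\le a(1)$.

If $g_0$ and $g_1$ agree only at the values $0$ and $1$, there is $\gamma>0$, independent of $m$ and $A$, such that $a(0)\ge\frac12$ implies $a(1)\ge\frac12+\gamma$.
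\end{lemma}

\begin{proof}
Extend the notation to $s\in[0,1]$ by $Q_s=(1-s)Q_0+sQ_1$. Let
\[
 U_c=\{v_c\mid v\in A\text{ and }v_{c'}\in M_{c'}\text{ for all }c'\ne c\}.
\]
This set does not depend on $M_c$, and the product meets $A$ exactly when $M_c$ meets $U_c$. Differentiating the product measure one factor at a time gives
\[
 a'(s)=\sum_c\E_s[g_1(U_c)-g_0(U_c)]\ge0.
\]

For the second assertion, let $\eta$ be the least nonzero value of $g_1-g_0$, or $1$ if there is none. By hypothesis $g_1-g_0\ge\eta\,g_s(1-g_s)$ everywhere. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum over $c$ of its expected variance given all variables but the $c$th. Applied to the indicator of our event, it gives
\[
 a(s)(1-a(s))\le\sum_c\E_s[g_s(U_c)(1-g_s(U_c))]\le a'(s)/\eta.
\]
Suppose $a(0)\ge\frac12$. Either $a(1)\ge\frac34$, or $a$ stays in $[\frac12,\frac34]$ and $a'\ge3\eta/16$ throughout. So $\gamma=3\eta/16$ works.
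\end{proof}

\paragraph{Part (2).}
Number the levels $1,\dots,L$, starting with the most plausible. Let $R_h$ be the least level of a sound world with profile $h$, or $\infty$ if there is none. Put $F_\theta(t)=\Pr_\theta[R_{h_\theta}\le t]$, so that $F_\theta(L)=1$ and $F_\theta(t)=0$ for $t\le0$.

Suppose $\theta\mim\theta'$. The event $R_{h_\theta}\le t$ says that $\prod_cM_{h_\theta}(x_c)$ meets a fixed subset of $\V^m$, so Lemma~\ref{lem:compare} applies to it. Moreover, whenever the operator identifies $h_{\theta'}$ we have $R_{h_{\theta'}}<R_{h_\theta}$. Hence
\begin{equation}
\label{eq:step}
 F_\theta(t)\le\Pr\nolimits_{\theta'}[R_{h_\theta}\le t]\le F_{\theta'}(t-1)+\err.
\end{equation}
Along a path with $L$ steps this yields $1=F_{\theta_0}(L)\le F_{\theta_L}(0)+L\cdot\err=L\cdot\err$.

\paragraph{Part (3).}
Write the cycle as $\theta_0\mim\dots\mim\theta_n=\theta_0$, with the first step strict. Let $t$ be least with $F_{\theta_0}(t)\ge\frac12$. By the second assertion of Lemma~\ref{lem:compare}, followed by~\eqref{eq:step},
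\[
 \tfrac12+\gamma\le\Pr\nolimits_{\theta_1}[R_{h_{\theta_0}}\le t]\le F_{\theta_0}(t-n)+n\cdot\err<\tfrac12+n\cdot\err.
\]
Take $\varepsilon=\gamma/n$, which depends on neither $m$ nor the order.

\paragraph{Part (1).}
Write $\theta\mim_\delta\theta'$ if $h_\theta\ne h_{\theta'}$ and $\Pl^{h_\theta}_\theta\le\Pl^{h_\theta}_{\theta'}+\delta$. We claim that for some $\delta>0$ and $J\geq1$ there is no $\mim_{2\delta}$-path with $J$ steps. Otherwise there is, for every $j$, a $\mim_{1/j}$-path with $j$ steps. By compactness, a diagonal subsequence of these paths converges at every position. Since $\Hs$ is finite, successive limits have different profiles. Since $\Pl$ is continuous in the distribution, the limits form an infinite path, a contradiction.

Let $\depth(\theta)<J$ be the greatest number of steps in a $\mim_{2\delta}$-path starting at $\theta$. Then
\begin{equation}
\label{eq:depth}
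 \theta'\mim_{2\delta}\theta\quad\text{implies}\quad\depth(\theta')>\depth(\theta).
\end{equation}

\emph{The order.} The subsets of $\V$ can be partitioned into $k_N$ chains~\cite{btk}. Extending each to a maximal chain gives linear orders $<_1,\dots,<_{k_N}$ on $\V$ such that every $U$ is an initial segment of some $<_{b(U)}$. Divide the cases into $k_N$ kinds, each of size at least $\lfloor m/k_N\rfloor$, and attach $<_b$ to kind $b$.

For $v\in\V^m$, let $\tau_v(U)$ be the fraction of cases $c$ of kind $b(U)$ with $v_c\in U$. Say that $\theta$ \emph{fits} $(h,v)$ if $h_\theta=h$ and $\Pl^h_\theta(U)\le\tau_v(U)+\delta$ for all $U$. Let $\lambda(h,v)$ be the least depth of a scenario that fits $(h,v)$, or $J$ if none does. Let $\pos(v)$ be the sum, over cases, of the position of $v_c$ in the order attached to $c$'s kind. Order worlds lexicographically by $(\lambda,\pos)$. This order uses $k_N$ kinds and has at most $(J+1)Nm$ levels.

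\emph{Elementariness.} Fix the dossiers, and let $f_h(U)$ be the fraction of cases of kind $b(U)$ for which $M_h(x_c)$ meets $U$. Every sound $(h,v)$ has $\tau_v\le f_h$. If $h$ has a sound world, let $v^h$ choose in each case the first element of $M_h(x_c)$ in the attached order. Since $U$ is an initial segment of $<_{b(U)}$, we have $\tau_{v^h}=f_h$. So among the sound worlds with profile $h$, the world $(h,v^h)$ minimises $\lambda$ and uniquely minimises $\pos$. Thus $\Y_\sigma$ contains at most one world with each profile, and the operator is elementary.

\emph{Error.} In scenario $\theta$, Hoeffding's inequality gives $|f_h(U)-\Pl^h_\theta(U)|\le\delta$ for all $h$ and $U$, except with probability at most
\[
 2^{N+1}|\Hs|\,e^{-2\delta^2\lfloor m/k_N\rfloor}.
\]
Assume these inequalities hold. Then $\theta$ fits the sound world $(h_\theta,v^{h_\theta})$, which therefore has $\lambda\le\depth(\theta)$. Now let $(h,v)$ be sound with $h\ne h_\theta$. Any $\theta'$ that fits it satisfies
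\[
 \Pl^h_{\theta'}\le\tau_v+\delta\le f_h+\delta\le\Pl^h_\theta+2\delta,
\]
so $\theta'\mim_{2\delta}\theta$. By~\eqref{eq:depth}, and since $J>\depth(\theta)$, we get $\lambda(h,v)>\depth(\theta)$. Hence the operator identifies $h_\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:universal}}

Suppose first that $\Theta$ is reliable. Then $\Pl^h_\theta$ does not depend on $h$, so along an infinite path these functions are pointwise nondecreasing and converge. Since
\[
 1-\Pl^h_\theta(\V\setminus B)=\sum_{M\subseteq B}P_\theta(M),
\]
M\"obius inversion shows that the distributions converge too. Successive profiles differ, which contradicts~\eqref{eq:gap}.

Now suppose that $\Theta$ is oblivious. Define $\Phi(\theta)=\E_\theta\log(P_\theta(x)/\kappa(x))$. This is bounded on $\Theta$, because $\Ds$ is finite and $\kappa$ is positive on the support of each $P_\theta$. We show that each step increases $\Phi$ by a fixed amount.

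Let $\theta\mim\theta'$, and write $h=h_\theta$, $\nu=\nu_\theta$ and $z(x)=\nu(M_h(x))$. We have $z>0$ almost surely in $\theta$. Applying mimicry with $U$ the support of $\nu$ shows that the same holds in $\theta'$. For $t>0$, form a random set $U$ by including each $u\in\V$ independently with probability $1-e^{-t\nu(u)}$. It misses $M_h(x)$ with probability $e^{-tz(x)}$. Averaging the mimicry inequalities over $U$ gives $\E_\theta e^{-tz}\ge\E_{\theta'}e^{-tz}$. Using $\log z=\int_0^\infty(e^{-t}-e^{-tz})\,dt/t$, we obtain
\[
 \Phi(\theta)=\E_\theta\log z\le\E_{\theta'}\log z=\E_{\theta'}\log\frac{P_\theta}{\kappa}=\Phi(\theta')-\KL(P_{\theta'}\|P_\theta).
\]
By~\eqref{eq:gap} and Pinsker's inequality, the divergence is at least $2\zeta^2$. So there is no infinite path. \qed

\subsection{Proof of Theorem~\ref{thm:kinds}}

\paragraph{The problem.}
Let $P_0$ be uniform on the $D=2^N-1$ nonempty subsets of $\V$, and put $\delta=1/(4D)$. Call a subset of size $N/2$ a \emph{half}. For each half $U$ define
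\[
 e_U(M)=\begin{cases}(-1)^{|M\cap U|},&M\supseteq\V\setminus U,\\0,&\text{otherwise.}\end{cases}
\]
Then $\sum_{M\subseteq B}e_U(M)=\ind{B=\V\setminus U}$ for every $B$. Consequently
\begin{equation}
\label{eq:shift}
 \sum_Me_U(M)=0,\qquad\sum_{M\cap T\ne\emptyset}e_U(M)=-\ind{T=U}\quad(T\subseteq\V).
\end{equation}
So $P_U=P_0+\delta e_U$ is a distribution, with $P_U\ge\frac34P_0$ and $P_U\ne P_0$. Choose distinct profiles $h_0,h_1$. The problem consists of $(h_0,P_0)$ and the $k_N$ scenarios $(h_1,P_U)$. It is reliable and identifiable.\footnote{Here is the interpretation as a die. A positive distribution $P$ can be written as $P(M)=\kappa(M)\mu(M)$, with $\mu$ a distribution on $\V$ and $\sum_{M\ni u}\kappa(M)=1$ for all $u$, in exactly one way (cf.~\cite{glr}). Indeed, these are the first-order conditions for maximising the strictly concave function $\sum_MP(M)\log\mu(M)$. Thus $P$ describes a die $\mu$ coarsened at random, and the die is fair exactly when $\sum_{M\ni u}P(M)/|M|=1/N$ for all $u$. This holds for $P_0$. It fails for $P_U$, since for $u\notin U$ we have $\sum_{M\ni u}e_U(M)/|M|=\int_0^1z^{N/2-1}(1-z)^{N/2}dz>0$.}

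\paragraph{Reduction to counts.}
Fix a conditioning operator using fewer than $k_N$ kinds, of sizes $m_b\geq1$. Let $n_b(M)$ count the cases of kind $b$ with dossier $M$, and put $g_b(T)=\sum_{M\cap T\ne\emptyset}n_b(M)$. For a world $(h,v)$, let $t_b(T)$ count the cases of kind $b$ with $v_c\in T$. The level of the world depends only on $h$ and $t=(t_b)$.

By Hall's marriage theorem, the counts $t$ of a world are also the counts of some sound world if and only if
\begin{equation}
\label{eq:hall}
 t_b(T)\le g_b(T)\qquad\text{for all }b\text{ and }T.
\end{equation}
Thus the profiles occurring in $\Y_\sigma$ depend only on $n=(n_b)$.

Put $\Lambda=\sqrt{2k_N}$. Call $n$ \emph{typical} if $|n_b(M)-m_b/D|\le\Lambda\sqrt{m_b}$ for all $b$ and $M$. Under $P_0$ each $n_b(M)$ has variance at most $m_b/D$, so by Chebyshev's inequality $n$ is typical with probability at least $\frac12$. Call a kind \emph{large} if $m_b\ge(2D\Lambda)^2$. For typical $n$ and large $b$ we have $n_b(M)\ge2\delta m_b$ for all $M$.

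\paragraph{An unused constraint.}
Suppose that $n$ is typical and the operator identifies $h_0$. Let $t$ be the counts of a selected world, and put $s_b=g_b-t_b\ge0$. Given distinct halves $U,U'$, choose $u\in U\setminus U'$ and $u'\in U'\setminus U$. Each dossier contributes a nonnegative amount to
\[
 g_b(U)+g_b(U')-g_b(U\cup U')-g_b(U\cap U'),
\]
and the dossier $\{u,u'\}$ contributes $1$. The corresponding expression for $t_b$ is zero. Hence for large $b$,
\[
 s_b(U)+s_b(U')\ge n_b(\{u,u'\})\ge2\delta m_b.
\]
So each large kind has at most one half with $s_b<\delta m_b$. There are more halves than kinds, so some half $U$ has $s_b(U)\ge\delta m_b$ in every large kind.

Choose such a $U$. Put $n'_b=n_b+\lfloor\delta m_b\rfloor e_U$ for large $b$, and $n'_b=n_b$ otherwise. These are valid counts, and $n'_b(M)\ge\delta m_b$ in large kinds. By~\eqref{eq:shift}, the only effect on~\eqref{eq:hall} is to lower $g_b(U)$ by at most $s_b(U)$. No new world counts become feasible, and $t$ remains feasible. So on $n'$ some world with profile $h_0$ is still selected. In scenario $(h_1,P_U)$ this is an error.

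\paragraph{Probabilities.}
We claim that $\Pr_{P_U}(n')\ge\beta\Pr_{P_0}(n)$ for some $\beta>0$ depending only on $N$. In what follows all constants depend only on $N$. By Stirling's formula, a count vector $y$ with total $m_b$ and all entries at least $\delta m_b$ has probability, under a positive distribution $P$, within constant factors of
\[
 m_b^{-(D-1)/2}\exp\bigl(-m_b\,\KL(y/m_b\,\|\,P)\bigr).
\]
For large $b$, both $(y,P)=(n_b,P_0)$ and $(y,P)=(n'_b,P_U)$ satisfy $\|y-m_bP\|_\infty\le\Lambda\sqrt{m_b}+1$. Since $\KL(Q\|P)\le\sum_M(Q(M)-P(M))^2/P(M)$, the exponent is bounded in both cases. So a large kind contributes a ratio bounded below by a positive constant. Any other kind contributes a ratio of at least $(3/4)^{m_b}$, with $m_b$ bounded. Multiplying over the fewer than $k_N$ kinds proves the claim.

For fixed $U$ the map $n\mapsto n'$ is injective. Summing over the typical $n$ on which $h_0$ is identified gives
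\[
 k_N\cdot\err\ge\beta\bigl(\tfrac12-\err\bigr).
\]
So $\varepsilon=\beta/(2k_N+2\beta)$ works. The matching upper bound is Proposition~\ref{prop:universal}. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

\paragraph{Storing a word.}
In scenario $\theta$, call a case \emph{$p$-open} if $M_{h_\theta}(x_c)$ contains valuations that disagree on the variable $p$. By residual uncertainty and compactness, there is $\rho\in(0,1]$ such that every scenario has a variable $p$ for which cases are $p$-open with probability at least $\rho$.

Assign disjoint groups of $n=\lfloor m/|\Ps|\rfloor$ cases to the variables, and put $k=\lfloor\rho n/8\rfloor$. Choose a $k\times n$ matrix $A$ over $\mathbb F_2$ such that $zA$ has at least $n/4$ ones for every nonzero row vector $z$. Such a matrix exists, since by Hoeffding's inequality a uniformly random one fails with probability at most $2^ke^{-n/8}<1$. Let $v^p\in\mathbb F_2^n$ list the truth values that $v$ gives to $p$ in $p$'s group, and define
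\[
 w(v)=\sum_{p\in\Ps}Av^p\in\mathbb F_2^k.
\]

Fix $\theta$ and its variable $p$. The columns of $A$ belonging to the $p$-open cases of $p$'s group fail to span $\mathbb F_2^k$ only if $zA$ vanishes on all of them for some $z\neq0$. This has probability at most $2^k(1-\rho)^{n/4}\le e^{-\rho n/8}$. If they do span, then every word equals $w(v)$ for some sound world $(h_\theta,v)$. Indeed, the value of $p$ can be chosen freely in these cases, and their other variables do not affect $w$.

\paragraph{The scores.}
Let $J$ be the number of pairs $(i,\phi)$, so that a dossier is a string of $J$ bits, and put $\ell=\lfloor k/J\rfloor$. Read the first $\ell J$ bits of $w(v)$ as dossiers $y_1(v),\dots,y_\ell(v)$. With $\hat h$ as in~\eqref{eq:est}, set
\begin{align*}
 r_0(h,v)&=\ind{h\ne\hat h(y_1(v),\dots,y_\ell(v))}+\sum_{c\le\ell}|y_c(v)|,\\
 d((h,v),\tuple{i,c,\phi})&=2\cdot\ind{c\le\ell\text{ and }(i,\phi)\notin y_c(v)}.
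\end{align*}
Since $|y|+2|x\setminus y|=|x|+|x\mathbin{\triangle}y|$, the total score is
\[
 \sum_{c\le\ell}|x_c|\;+\;\ind{h\ne\hat h(y_1(v),\dots,y_\ell(v))}\;+\;\sum_{c\le\ell}|x_c\mathbin{\triangle}y_c(v)|.
\]
The first term is the same for all worlds. Suppose the columns span and $\hat h(x_1,\dots,x_\ell)=h_\theta$. Then some sound world makes the other two terms vanish, and every world that does so has profile $h_\theta$. The error is thus at most $e^{-\rho n/8}+2|\Ds|e^{-\ell\zeta^2/2}$, where $n$ and $\ell$ grow linearly in $m$.

To make the operator elementary, multiply all scores by $|\W|$ and add a different number from $\{0,\dots,|\W|-1\}$ to each prior score. This selects exactly one of the former minimisers.

\paragraph{The assumption is needed.}
Take one variable $p$, and let $\ast$ report $p$ in every case. Another source reports $p$ with probability $0$, $1$ or $\frac12$, and is otherwise silent. Give the first two scenarios profile $h$ and the third a different profile $h'$. The problem is identifiable, and each profile has exactly one sound world.

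The score of the $h'$-world minus that of the $h$-world is an affine function $\Delta(u)$ of the vector $u\in\{0,1\}^m$ recording when the source speaks. Unless the error is $1$, both $\Delta(\mathbf 0)$ and $\Delta(\mathbf 1)$ are positive. Then $\Delta(u)+\Delta(\mathbf 1-u)>0$ for all $u$, so the error in the third scenario is at least $\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:selective}}

Describe the data by three vectors in $\{0,1\}^m$, recording the cases in which each doctor reports $p$. Let $W_j$ be the world with profile $h_{\theta_j}$ in which $p$ is true in every case. Each $W_j$ is sound for all such data.

Suppose the operator identifies $h_{\theta_j}$. By selectivity, for each case some selected world makes $p$ true in that case. All selected worlds have the same profile, so by elementariness $W_j$ is selected. The worlds $W_k$ with $k\ne j$ are not, so $r_\sigma(W_j)<r_\sigma(W_k)$.

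The difference $\Delta=r_\sigma(W_2)-r_\sigma(W_3)$ is an affine function of the three vectors. Hence for all $u,u'\in\{0,1\}^m$,
\[
 \Delta(u,u,u')+\Delta(u',u',u)=\Delta(u,u',u)+\Delta(u',u,u').
\]
Draw $u$ and $u'$ independently and uniformly. Each input on the left is distributed as in $\theta_3$, where success requires $\Delta>0$. Each input on the right is distributed as in $\theta_2$, where success requires $\Delta<0$. At least one of these four requirements always fails, so $4\cdot\err\ge1$. \qed

\end{document}
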